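# The cost of unknown onset lags in multi-sensor detection of changes of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monitoring of $N$ independent standard normal streams, at most $s$ of which acquire unknown, possibly unequal, positive means at times that differ by at most $m$. The loss is the Kullback–Leibler information that goes by before the alarm, and the average run length must be at least $\gamma$. We determine the minimax risk to first order, including the constant, as $\gamma,m\to\infty$, uniformly in $N$ and $s$. Put $L=\log\gamma$ and $D=\log\min(m+1,\gamma)$. For $s=N\ge LD$ the minimax risk is asymptotic to $c_0\sqrt{NLD}$, where $c_0\approx0.374$, whereas $O(\sqrt{NL})$ suffices for simultaneous changes. We also show that the mixture procedures of Xie and Siegmund, Mei's sum of CUSUM statistics, and every rule in a large class containing both, miss the optimal rate. For $s=N\ge LD^2$ and each $\varepsilon>0$, their risk is at least of order $\sqrt{NL}\,D^{1-\varepsilon}$.

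## 1. Introduction

For a single sequence, the first-order theory of change-point detection has a simple summary. If the average run length (ARL) to a false alarm is $\gamma$, about $\log\gamma$ units of Kullback–Leibler information must accumulate before a change can be detected. This goes back to Lorden [15]; see also Pollak [19] and Lai [12].

Xie and Siegmund [22] consider $N$ parallel normal streams, an unknown subset of which undergo positive shifts of unknown sizes. Their mixture procedure sums local generalized likelihood ratio (GLR) scores and then maximizes over a common change-point. Mei [16] performs the two operations in the opposite order. In Section 3 of [22] it is observed that Mei's procedure pays for ignoring simultaneity, but might be useful if the signal reaches different sensors at different times. This raises two questions. How much is simultaneity worth when the sizes are unknown? And when it fails, is either order of operations the right one?

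Earlier work treats the two difficulties, many streams and unequal onset times, largely separately. For fixed $N$, unequal onset times are allowed in [8, 14, 16], and second-order optimality for simultaneous changes is established in [6]. For large $N$, Chan [1] found the optimal delay for a sparse simultaneous shift of common size; his treatment of staggered changes is numerical. Gong, Kipnis and Xie [7] obtain related results for higher criticism. Chen, Wang and Samworth [4] allow an arbitrary shift vector, again with a single change-point.

In this paper we find the first-order minimax risk when the subset, the sizes and the lags are all unknown, as the ARL and the bound $m$ on the lags tend to infinity. No relation between $N$, $m$ and $\gamma$ is assumed. The hardest changes spread their information evenly over the logarithm of the time since onset, with earlier shifts smaller than later ones. When many sensors can be affected, an optimal rule *averages* each sensor's likelihood ratio over that scale. We prove that rules which keep only a maximum from each sensor lose an unbounded factor.

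Several ideas are borrowed. Weighting delay by information is standard for unknown sizes [21], and accumulated information is used for nonstationary changes in [13]. The exponents in the sparse part of our formula are those of Ingster [9] and Donoho and Jin [5], carried over to change-points in [1, 2]. Product priors and their likelihood ratios are used as in Ingster and Suslina [10]. The lower bound starts from Lai's argument [12], which we apply on many time scales at once.

Section 2 formulates the problem and Section 3 describes the procedures. Section 4 determines the minimax risk. Section 5 compares it with the risk of existing procedures, and Section 6 contains some discussion.

## 2. Assumptions and formulation

The observations $y_{n,t}$, $1\le n\le N$, $t\ge1$, are independent and normal with unit variance. Under $\mathbb P^\infty$ all means are zero. Under a change, $y_{n,t}$ has mean $\mu_n>0$ if $n\in\mathcal N$ and $t>\kappa_n$, and mean zero otherwise. The $\kappa_n$ are nonnegative integers, and $\kappa=\min_{n\in\mathcal N}\kappa_n$. Given $1\le s\le N$ and $0\le m\le\infty$, a change is *admissible* if $1\le|\mathcal N|\le s$ and $\kappa_n\le\kappa+m$ for all $n\in\mathcal N$.

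The information accumulated by time $t$ is
$$I(t)=\tfrac12\sum_{n\in\mathcal N}\mu_n^2(t-\kappa_n)^+.$$
For a simultaneous change this is the elapsed time multiplied by the divergence $\Delta^2/2$ of [22]. The Pollak and Lorden risks of a stopping time $T$ are
$$\underline R(T)=\sup\mathbb E\{I(T-1)\mid T>\kappa\},\qquad 
\overline R(T)=\sup\operatorname{ess\,sup}\mathbb E\{I(T-1)\mid\mathcal F_\kappa\}.$$
The suprema are over admissible changes, and $\mathcal F_t$ is the history to time $t$. Clearly $\underline R\le\overline R$. The observation that triggers the alarm is not charged, since the $\mu_n$ are unbounded.

Put
$$L=\log\gamma,\qquad D=\log\min(m+1,\gamma),\qquad M=ND/L,\qquad \sigma=s/L,$$
and
$$F(x)=\int_0^x\frac{e^y-1}{y}\,dy=\sum_{j\ge1}\frac{x^j}{j\cdot j!}.$$
The function $F(x)/x^2$ is strictly convex on $(0,\infty)$. Its minimizer $x_0\approx2.49$ solves $e^x-1=2F(x)$. Let
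$$c_0=\frac{x_0}{2\sqrt{2F(x_0)}}\approx0.374,\qquad \sigma_0=\sqrt{\frac{M}{2F(x_0)}}.$$
Define $V=L(1+W)$, where
$$W=\begin{cases}
\sigma\log^+M,&\sigma\le1,\\
\sigma\big(\sqrt{\log M}-\sqrt{\log\sigma}\big)^2,&1<\sigma\le M^{1/4},\\
\tfrac12\sigma F^{-1}\big(M/(2\sigma^2)\big),&M^{1/4}<\sigma\le\sigma_0,\\
c_0\sqrt M,&\sigma>\max(1,\sigma_0).
\end{cases}\tag{2.1}$$
Since $M\ge\sigma D$, the four cases are disjoint when $D$ is large.

Every sequence of problems with $D\to\infty$ has a subsequence of one of the following types. In the last two, $\sigma$ is bounded away from zero, so that $M\to\infty$, and $\log\sigma/\log M\to\beta\in[0,1]$.

**(R1)** $\sigma\to0$. Then $V=L+s\log^+M$.

**(R2)** $\beta<1/2$. Then $V\sim s\,r\log M$, where
$$r=\sup_{0<\alpha\le1}\Big(\frac1{1+\alpha}-\frac\beta\alpha\Big)
=\begin{cases}(1-\sqrt\beta)^2,&\beta\le1/4,\\ 1/2-\beta,&\beta>1/4.\end{cases}\tag{2.2}$$

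**(R3)** $\beta\ge1/2$. Put
$$\sigma_*=\min(\sigma,\sigma_0),\qquad s_*=\sigma_*L,\qquad p=s_*/N,\qquad x=F^{-1}\big(M/(2\sigma_*^2)\big).$$
Then $x\ge x_0$, and either $x=x_0$ or $s_*=s$. Moreover $\sigma_*=M^{1/2+o(1)}$ and
$$V\sim\frac{s_*x}2,\qquad \frac{4Np^2F(x)}D=2L,\qquad e^x=M^{o(1)},\qquad \frac LN\le\frac1\sigma\le M^{-1/2+o(1)}.\tag{2.3}$$

As in [22], let $U_{n,k,t}=(t-k)^{-1/2}\sum_{i=k+1}^ty_{n,i}$. When $t$ is understood we write $U_{n,w}=U_{n,t-w,t}$. Put
$$\rho(a,w)=\sqrt{\min(a,w)/\max(a,w)}.$$
The covariance of $U_{n,w}$ and $U_{n,w'}$ is $\rho(w,w')$. A sensor whose last $a_n\ge1$ observations are shifted has *age* $a_n$ and *strength* $\theta_n=\mu_n\sqrt{a_n}$, and then $\mathbb EU_{n,w}=\theta_n\rho(a_n,w)$. A *pattern* is a set of affected sensors together with their ages and strengths. Its information is $\sum\theta_n^2/2$.

## 3. Detection procedures

In this section and the next, $\varepsilon\le1/10$ is a small fixed number with $1/\varepsilon$ an integer. Constants $c,C$ may depend on $\varepsilon$ and $\beta$.

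For $u\ge0$ let $\omega(u)=\lceil\exp(\varepsilon\lfloor u/\varepsilon\rfloor)\rceil$. Then
$$e^{u-\varepsilon}\le\omega(u)\le\lceil e^u\rceil,\qquad\text{and}\qquad |\log\omega(u)-u|\le\varepsilon\ \text{ if }e^u\ge1/\varepsilon.\tag{3.1}$$
Let $\mathcal W$ be the set of values of $\omega$ not exceeding $d_{\max}=\lceil\gamma L\rceil$. For $d\in\mathcal W$ put
$$d_0=\max(1,d-m),\qquad \mathcal W_d=\{\omega(u):\log d_0\le u\le\log d\}.$$
As $\gamma\to\infty$,
$$|\mathcal W|\le CL,\qquad \log(d/d_0)\le(1+o(1))D,\qquad J:=\max_d|\mathcal W_d|\le C(1+D).$$

For each $d\in\mathcal W$ we specify a test based on the last $d$ observation vectors. The stopping rule is
$$T=\inf\Big\{t:\ \text{test $d$ rejects for some }d\in\mathcal W,\ d\le t,\quad\text{or}\quad y_{1,t}>\Phi^{-1}\Big(1-\frac1{4\gamma}\Big)\Big\}.\tag{3.2}$$
The last clause deals with changes too small to be seen within one ARL. The tests are built from three statistics.

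The first, $Z_1(n_0)$, is the square root of the sum of the $n_0$ largest of the $N$ numbers $\max_{w\in\mathcal W_d}U_{n,w}^2$. It is a GLR form of the order-thresholding statistic of [14]. Its threshold is
$$b_1(n_0)=\sqrt{n_0}+\sqrt{2(1+\varepsilon)L+2n_0\log(eNJ/n_0)}.$$

The second is for (R2) with $\beta>0$. With $q=\min(4r,1)$ and $\tau=\sqrt{2q\log M}$, let
$$Z_2=\Big(\sum_{n}\sum_{w\in\mathcal W_d}[(U_{n,w}-\tau)^+]^2\Big)^{1/2}.$$
By (3.1) the matrix $(\rho(w,w'))_{w,w'\in\mathcal W}$ has bounded row sums. Hence $Z_2$ is Lipschitz in the data, with a constant $C_2$ depending only on $\varepsilon$. Its threshold is $\mathbb E^\infty Z_2+2C_2\sqrt L$.

The third is for (R3). Let $\nu$ be the image under $\omega$ of Lebesgue measure on $[\log d_0,\log d]$, with mass 2 added at each of $d_0$ and $d$, and mass 4 added at each integer $1\le w\le\min(d,1/\varepsilon)$. With $p_1=e^{-\varepsilon}p$ and $x_1=e^{-\varepsilon}x$, put
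$$Z_3=\sum_n\log(1+Y_n),\qquad Y_n=\frac{p_1}D\int\big(e^{\sqrt{x_1}\,U_{n,w}-x_1/2}-1\big)\,\nu(dw).\tag{3.3}$$
Its threshold is $(1+\varepsilon)L$. The mass of $\nu$ is at most $(1+o(1))D$, so eventually the constant term of $1+Y_n$ is at least $\varepsilon/2$. Thus (3.3) is a mixture log likelihood ratio of the kind proposed in [22], except that each sensor draws its own age $w$ and has shift $\sqrt{x_1/w}$.

Put $v=e^{6\varepsilon}V$. Test $d$ rejects when one of the following exceeds its threshold:

- $Z_1(s)$, in (R1), and in (R2) with $\beta=0$;
- $Z_2$ or $Z_1(n_0)$, in (R2) with $\beta>0$;
- $Z_3$ or $Z_1(n_0)$, in (R3).

In the last two cases $n_0=\min(N,\lceil2v/\log^2M\rceil)$.

## 4. The minimax risk

**Theorem 1.** *As $\min(\gamma,m)\to\infty$, uniformly in $1\le s\le N$,*
$$\inf_{\mathbb E^\infty T\ge\gamma}\underline R(T)\ \sim\ \inf_{\mathbb E^\infty T\ge\gamma}\overline R(T)\ \sim\ V.$$
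*In particular, if $s=N\ge LD$, both are asymptotic to $c_0\sqrt{NLD}$.*

It is enough to prove this along sequences of types (R1)–(R3). We fix such a sequence, obtain bounds for each small $\varepsilon$, and then let $\varepsilon\to0$.

### 4.1. Two preliminary calculations

The function $F$ enters through the identity
$$\int_0^\infty\big(\exp(ye^{-u/2})-1\big)\,du=2F(y).\tag{4.1}$$
We also use $F(y)\le e^y-1\le F(e^\varepsilon y)/\varepsilon$. The second inequality follows by restricting the integral defining $F(e^\varepsilon y)$ to $[y,e^\varepsilon y]$.

**Lemma 4.1.** *For $y\ge0$ and integers $a\in[d_0,d]$,*
$$\int(e^{y\rho(a,w)}-1)\,\nu(dw)\ge4F(e^{-\varepsilon/2}y),\tag{4.2}$$
$$\iint(e^{y\rho(w,w')}-1)\,\nu(dw)\nu(dw')\le\big(4\log(d/d_0)+C\big)F(e^\varepsilon y).\tag{4.3}$$

*Proof.* If $a\le1/\varepsilon$, the atom at $a$ gives (4.2). Otherwise (3.1) gives $\rho(a,\omega(u))\ge e^{-\varepsilon/2}e^{-|u-\log a|/2}$. If $u$ ranged over the whole line, this bound and (4.1) would give (4.2). The missing range $u>\log d$ accounts for at most $2F(y\rho(a,d))$, which the atom at $d$ supplies. The atom at $d_0$ does the same for $u<\log d_0$.

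For (4.3), first consider the Lebesgue part of $\nu$ with $e^u,e^{u'}\ge1/\varepsilon$. There
$$\rho(\omega(u),\omega(u'))\le e^\varepsilon e^{-|u-u'|/2},\tag{4.4}$$
so this part contributes at most $4\log(d/d_0)F(e^\varepsilon y)$. The rest of $\nu$ has bounded mass. For every $w$, convexity and (3.1) give
$$\int(e^{y\rho(w,w')}-1)\,\nu(dw')\le(e^y-1)\int\rho(w,w')\,\nu(dw')\le CF(e^\varepsilon y).\qquad\square$$

For a standard normal vector $z$, write $\Lambda_h=\exp(\langle h,z\rangle-|h|^2/2)$. Then $\mathbb E\Lambda_h\Lambda_{h'}=e^{\langle h,h'\rangle}$.

**Lemma 4.2.** *In (R3), let $Y=\int(\Lambda_h-1)\,\pi(dh)$, where $\pi$ is a finite positive measure on whose support $0\le\langle h,h'\rangle\le x$. If $N\mathbb EY^2\le2L$, then $N\mathbb E|Y|^3=o(L)$, uniformly in $\pi$.*

*Proof.* Nelson's inequality [17] states that the Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$ is a contraction from $L^2$ to $L^3$. This operator maps $\Lambda_{\sqrt2h}$ to $\Lambda_h$. Therefore
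$$\|Y\|_3^2\le\iint(e^{2\langle h,h'\rangle}-1)\,\pi(dh)\pi(dh')\le2e^x\mathbb EY^2.$$
Hence $N\mathbb E|Y|^3\le8Le^{3x/2}\sqrt{L/N}$, which is $o(L)$ by (2.3). $\square$

### 4.2. The lower bound

Let $\ell_0>\ell_1>\dots>\ell_K=0$ be integers with $\ell_0\le m+1$. Let $\Pi$ be a prior on patterns with ages at most $\ell_0$, placed at the end of a block of $\ell_0$ observation times. Let $\Lambda^{(j)}$ be the mixture likelihood ratio of the first $\ell_0-\ell_j$ observation vectors in the block, and put
$$\Gamma_j=\alpha^{-1}\log\mathbb E^\infty(\Lambda^{(j)})^{1+\alpha}.$$

**Lemma 4.3.** *Fix $K$ and $\alpha>0$. Suppose that $\log(\gamma/\ell_{j-1})-\Gamma_j\to\infty$ for $1\le j\le K$. Suppose also that, with $\Pi$-probability tending to one, at most $s$ sensors are affected and the information is at least $y>0$. Then $\underline R(T)\ge(1-o(1))y$, uniformly over $T$ with $\mathbb E^\infty T\ge\gamma$.*

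*Proof.* We have
$$\sum_{k\ge0}\sum_{j=1}^K\frac{\mathbb P^\infty\{k+\ell_0-\ell_{j-1}<T\le k+\ell_0\}}{\ell_{j-1}}\le K,\qquad \sum_{k\ge0}\mathbb P^\infty\{T>k\}\ge\gamma.$$
So there is a single $k$ with $\mathbb P^\infty\{T>k\}>0$ such that, for $t_0=k+\ell_0$ and $E_j=\{t_0-\ell_{j-1}<T\le t_0-\ell_j\}$,
$$\mathbb P^\infty(E_j\mid T>k)\le K\ell_{j-1}/\gamma\quad\text{for all }j.$$
Draw a pattern from $\Pi$ and set $\kappa_n=t_0-a_n$. The event $E_j$ is determined by time $t_0-\ell_j$, and $\Lambda^{(j)}$ is independent of $\mathcal F_k$ under $\mathbb P^\infty$. By Hölder's inequality,
$$\mathbb P_\Pi(E_j\mid T>k)\le\big(e^{\Gamma_j}K\ell_{j-1}/\gamma\big)^{\alpha/(1+\alpha)}\to0.$$
Thus $\mathbb P_\Pi(T>t_0\mid T>k)\to1$, and on $\{T>t_0\}$ the loss is at least $I(t_0)$. Finally, $\mathbb E\{I(T-1)\mid T>k\}\le\underline R(T)$ for every admissible change with $\kappa\ge k$, because the loss vanishes on $\{T\le\kappa\}$. $\square$

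**Case (R3).** Let each sensor be affected independently with probability $(1-3\varepsilon)p$. An affected sensor has strength $\sqrt{x_1}$ and age $\omega(u)$, with $u$ uniform on $[\varepsilon D,(1-2\varepsilon)D]$. Thus the prior mass per unit of $u$ is $p/D$. Since $s_*\to\infty$, with probability tending to one at most $s$ sensors are affected and the information is at least $(1-4\varepsilon)e^{-\varepsilon}s_*x/2$.

Take $K=1/\varepsilon-3$, $\alpha=\varepsilon/2$, and
$$\ell_j=\big\lceil e^{(1-(j+2)\varepsilon)D}\big\rceil,\qquad 0\le j<K.$$
A sensor of age at most $\ell_j$ has not changed by time $t_0-\ell_j$. The values of $u$ that contribute to $\Lambda^{(j)}$ therefore lie in an interval of length $j\varepsilon D$.

Write $\Lambda^{(j)}$ as a product of $N$ independent copies of $1+Y$. Removing the last $\ell_j$ observations can only decrease inner products of mean vectors. So (4.4), (4.1) and (2.3) give
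$$N\mathbb E^\infty Y^2\le N(p/D)^2\cdot j\varepsilon D\cdot4F(x)=2j\varepsilon L.$$
For $y\ge-1$,
$$(1+y)^{1+\alpha}\le1+(1+\alpha)y+\tfrac12\alpha(1+\alpha)y^2+C|y|^3.$$
Together with $\mathbb E^\infty Y=0$ and Lemma 4.2, this yields
$$\Gamma_j\le(1+\alpha)j\varepsilon L+o(L)\le(j+\tfrac12)\varepsilon L+o(L).$$
On the other hand, $D\le L$ implies $\log(\gamma/\ell_{j-1})\ge(j+1)\varepsilon L-1$. Lemma 4.3 applies, and letting $\varepsilon\to0$ gives the lower bound $(1-o(1))V$.

**Cases (R1) and (R2).** Take $K=1$ and $\ell_0=\lfloor e^{\varepsilon D}\rfloor$, so that $\log(\gamma/\ell_0)\ge(1-\varepsilon)L$. Form $s$ disjoint groups of $\lfloor N/s\rfloor$ sensors and fix an integer $\xi\ge2$. Independently in each group, choose uniformly one sensor and one age from $\{1,\xi^2,\xi^4,\dots\}\cap[1,\ell_0]$. Give that sensor strength $\theta$.

The information is $s\theta^2/2$. Each group has $Q\ge cM/\sigma$ equally likely alternatives, with likelihood ratios $\Lambda_1,\dots,\Lambda_Q$. Under the $i$th alternative,
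$$\mathbb E_i\sum_{i'\ne i}\Lambda_{i'}\le Q+2\sum_{l\ge1}\big(e^{\theta^2\xi^{-l}}-1\big)\le Q+4e^{\theta^2/\xi}.$$
Let $f=Q^{-1}\sum_i\Lambda_i$ and $0<\alpha\le1$. Subadditivity and concavity of $y^\alpha$ give
$$e^{\alpha\Gamma_1/s}=\frac1Q\sum_i\mathbb E_if^\alpha\le\Big(\frac{e^{(1+\alpha)\theta^2/2}}Q\Big)^\alpha+\Big(1+\frac{4e^{\theta^2/\xi}}Q\Big)^\alpha.\tag{4.5}$$

In (R1), take $\alpha=\varepsilon$ and $\xi=2$, and define $\theta$ by
$$(1+\varepsilon)\theta^2/2=\log Q+(1-2\varepsilon)L/s.$$
Then (4.5) is at most $6e^{\alpha(1-2\varepsilon)L/s}$, so $\Gamma_1\le(1-2\varepsilon)L+o(L)$. Eventually $Q\ge\max(1,M)$, and the information is at least $(1-2\varepsilon)V/(1+\varepsilon)$.

In (R2), take $\theta^2=2r'\log M$ with $0<r'<r$. By (2.2) we can choose $\alpha$ and then $\xi$ so that
$$\alpha(1+\alpha)r'-\alpha(1-\beta)<-\beta,\qquad 2r'/\xi<1-2\beta.$$
Since $Q\ge M^{1-\beta-o(1)}$, the right side of (4.5) is $1+o(1/\sigma)$. Hence $\Gamma_1=o(L)$, while the information is asymptotic to $(r'/r)V$.

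In both cases Lemma 4.3 completes the proof of the lower bound.

### 4.3. The upper bound

A *$d$-pattern* is a pattern with at most $s$ affected sensors, all with ages in $[d_0,d]$. The next lemma does not require $D\to\infty$.

**Lemma 4.4.** *Let $\gamma\to\infty$ and $v>0$. Suppose that, for every $d\in\mathcal W$, test $d$ has a convex acceptance region and size at most $2\gamma^{-1-\varepsilon}$. Suppose also that it accepts with probability at most $\delta$ under every $d$-pattern of information $v$, where $\delta\to0$. Then the rule (3.2) eventually satisfies $\mathbb E^\infty T\ge\gamma$, and $\overline R(T)\le(e^\varepsilon+o(1))v$.*

*Proof.* Under $\mathbb P^\infty$ the alarm condition holds at any given time with probability at most $1/(4\gamma)+CL\gamma^{-1-\varepsilon}\le1/(2\gamma)$. Therefore
$$\mathbb E^\infty T\ge\int_0^{2\gamma}\Big(1-\frac t{2\gamma}\Big)dt=\gamma.$$

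By Prékopa's theorem [18], the Gaussian measure of a translate of a convex set is a log-concave function of the translation. The acceptance probability at zero is at least $1/2$. Hence, for $\lambda\ge1$, a $d$-pattern of information $\lambda^2v$ is accepted with probability at most $(2\delta)^\lambda$.

Fix an admissible change and $z\ge1$. Let $t$ be the first time at which $I(t)\ge e^\varepsilon z^2v$. We bound $\mathbb P(T>t\mid\mathcal F_\kappa)$. If $t-\kappa>zd_{\max}$, the last clause of (3.2) bounds it by $e^{-zL/4}$.

Otherwise let $d=\omega(\log\min(t-\kappa,d_{\max}))$, so that
$$e^{-\varepsilon}(t-\kappa)/z\le d\le t-\kappa.$$
The last $d$ observation vectors are independent of $\mathcal F_\kappa$. They carry a $d$-pattern with ages $\min\{(t-\kappa_n)^+,d\}$, sensors of age zero being unaffected. Its information is at least $I(t)d/(t-\kappa)\ge zv$.

In either case,
$$\mathbb P\{I(T-1)\ge e^\varepsilon z^2v\mid\mathcal F_\kappa\}\le e^{-zL/4}+(2\delta)^{\sqrt z}.$$
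Integration against $2z\,dz$ over $z\ge1$ finishes the proof. $\square$

We verify the hypotheses for the tests of Section 3, with $v=e^{6\varepsilon}V$. All three statistics are convex in the data. Each exceeds its threshold with $\mathbb P^\infty$-probability at most $\gamma^{-1-\varepsilon}$:

- For $Z_1$, use $\mathbb P\{\chi_{n_0}>\sqrt{n_0}+\sqrt{2y}\}\le e^{-y}$ and a union bound over at most $(eNJ/n_0)^{n_0}$ choices.
- For $Z_2$, use Gaussian concentration.
- For $Z_3$, use $\mathbb E^\infty e^{Z_3}=1$.

It remains to consider power. Fix a $d$-pattern with $\sum\theta_n^2=2v$. All estimates below are uniform in $d$ and in the pattern. A superscript $0$ denotes a statistic computed from the noise alone. For $w_n=\omega(\log a_n)\in\mathcal W_d$, we have $\mathbb EU_{n,w_n}\ge e^{-\varepsilon/2}\theta_n$.

**The statistic $Z_1$.** Suppose some set of at most $n_0$ affected sensors has $\sum\theta_n^2=\Theta^2$. Summing over that set,
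$$Z_1(n_0)\ge\Theta^{-1}\sum\theta_nU_{n,w_n}.$$
The right side is normal with unit variance and mean at least $e^{-\varepsilon/2}\Theta$. So the power tends to one if $e^{-\varepsilon/2}\Theta-b_1(n_0)\to\infty$.

In (R1), and in (R2) with $\beta=0$, we have $V\sim L+s\log^+M$ and $s=o(V)$. Also
$$s\log(eNJ/s)\le s\log^+M+L\sigma\log^+(C/\sigma)=s\log^+M+o(V).$$
Thus $b_1(s)^2\le2(1+\varepsilon+o(1))V$, and taking $\Theta^2=2v$ settles these cases.

Now let $\beta>0$. Then $V\ge LM^c$ and $N\ge L$ eventually, so $n_0\ge L$ and
$$b_1(n_0)^2=O(L+n_0\log M)=o(V).$$
At most $n_0$ sensors have $\theta_n>\log M$. If they carry at least a fraction $\varepsilon$ of the information, $Z_1(n_0)$ has power tending to one. We may therefore assume that the set $\mathcal N'$ of affected sensors with $\theta_n\le\log M$ satisfies
$$\sum_{n\in\mathcal N'}\theta_n^2\ge2e^{4\varepsilon}V.\tag{4.6}$$

**The statistic $Z_2$.** In (R2) with $\beta>0$, (2.2) gives $r<q$ and
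$$\beta-(\sqrt q-\sqrt r)^2=(1-q)/2.\tag{4.7}$$
Take $\varepsilon$ small enough that $r''=e^\varepsilon r<q$.

By (4.6) and $|\mathcal N'|\le s$, at least $cs/\log M$ sensors have $\theta_n^2\ge2e^{2\varepsilon}r\log M$. For such a sensor, the shift raises the $(n,w_n)$ term of $Z_2^2$ by at least one whenever
$$\tau+1-\sqrt{2r''\log M}\le U^0_{n,w_n}\le\tau.$$
These events are independent, each with probability $M^{-(\sqrt q-\sqrt{r''})^2+o(1)}$. No term of $Z_2^2$ is lowered by the shift. By (4.7) and Chebyshev's inequality, with probability tending to one,
$$Z_2^2-(Z_2^0)^2\ge LM^{(1-q)/2+c}.\tag{4.8}$$

On the other hand, $(\mathbb E^\infty Z_2)^2\le NJe^{-\tau^2/2}\le CLM^{1-q}$. By concentration, $Z_2^0\ge\mathbb E^\infty Z_2-\sqrt L$ with probability tending to one. On that event, acceptance would force
$$Z_2^2-(Z_2^0)^2\le2Z_2(Z_2-Z_2^0)\le CLM^{(1-q)/2},$$
contradicting (4.8).

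**The statistic $Z_3$.** By (4.3), (2.3) and Lemma 4.2, eventually
$$N\mathbb E(Y_n^0)^2\le2L,\qquad N\mathbb E|Y_n^0|^3=o(L).\tag{4.9}$$
The increment $\Delta_n=Y_n-Y_n^0$ is a nonnegative linear combination of the variables $\exp(\sqrt{x_1}U^0_{n,w}-x_1/2)$. Each of these has mean one and $L^3$ norm $e^{x_1}$. With $f_n=e^{-\varepsilon}\sqrt x\,\theta_n$, Minkowski's inequality and (4.2) give
$$\|\Delta_n\|_3\le e^x\mathbb E\Delta_n,\qquad \mathbb E\Delta_n\ge\frac{4p_1}DF(f_n).\tag{4.10}$$

To handle unequal strengths, put $\lambda=F'(x)/(2x)$ and $\eta=\lambda x^2-F(x)$. Since $x\ge x_0$, we have $\eta\ge0$, with equality when $x=x_0$. In particular $\eta s=\eta s_*$. The function $y^{-2}(F(y)-\lambda y^2+\eta)$ is convex and has a double zero at $x$. Hence
$$F(y)\ge\lambda y^2-\eta\qquad(y\ge0).\tag{4.11}$$

Let $\delta_n=(4p_1/D)(\lambda f_n^2-\eta)^+$ for $n\in\mathcal N'$, and $\delta_n=0$ otherwise. By (4.6), $\sum_{\mathcal N'}f_n^2\ge e^{2\varepsilon}s_*x^2$. Therefore
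$$S:=\sum_n\delta_n\ge\frac{4p_1}De^{2\varepsilon}s_*(\lambda x^2-\eta)=e^\varepsilon\frac{4Np^2F(x)}D=2e^\varepsilon L.\tag{4.12}$$

By (4.10) and (4.11), we can scale $\Delta_n$ down to a variable $\Delta_n'\le\Delta_n$ with mean $\delta_n$. Since $p/D=\sigma_*/M$ and $\lambda f_n^2\le M^{o(1)}$ on $\mathcal N'$, we have $\max_n\delta_n\le M^{-1/2+o(1)}$. It follows from (4.10) that
$$\sum_n\mathbb E(\Delta_n')^2+\sum_n\mathbb E(\Delta_n')^3=o(S).\tag{4.13}$$

Now $Z_3\ge Z':=\sum_n\log(1+Y_n^0+\Delta_n')$, a sum of independent terms. For $y\ge-1+\varepsilon/2$,
$$\log(1+y)\ge y-y^2/2-C|y|^3,\qquad |\log(1+y)|\le C|y|.$$
Using (4.9), (4.13) and the Cauchy–Schwarz inequality, we obtain
$$\mathbb EZ'\ge S-L-o(S),\qquad \operatorname{Var}Z'=O(S).$$
By (4.12), the mean exceeds the threshold $(1+\varepsilon)L$ by at least $cS$. Chebyshev's inequality shows that the power tends to one.

Lemma 4.4 now gives $\overline R(T)\le(e^{7\varepsilon}+o(1))V$ in every case. This completes the proof of Theorem 1. $\square$

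**Remarks.** (i) By (2.1), in the setting of Theorem 1 the classical value $(1+o(1))\log\gamma$ is attainable if and only if $s\log^+M=o(\log\gamma)$.

(ii) For unrestricted lags and $s=N\ge\log^2\gamma$, the minimax risk is asymptotic to $c_0\sqrt N\log\gamma$. Here the several stages of Lemma 4.3 matter. With $K=1$, the same calculation offers $\log\ell_0$ scales and an allowance of $\log(\gamma/\ell_0)$. Their product is at most $L^2/4$, so it yields only half the correct constant.

(iii) In (R1), and in (R2) with $\beta=0$, the asymptotically minimax rule adds local maxima. In this range the suggestion in [22] that procedures of Mei's type suit delayed signals is confirmed. The next section shows that it fails when many sensors can be affected.

## 5. Comparison with existing procedures

For each $d\ge1$, let $B_d\subset[-\infty,\infty)^N$ be an increasing Borel set. For $1\le w\le d$, let $\varphi_{n,d,w}:\mathbb R\to[-\infty,\infty)$ be nondecreasing. We call a rule *max-type* if it has the form
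$$T=\inf\{t:(G_{n,k,t})_{n\le N}\in B_{t-k}\text{ for some }0\le k<t\},$$
where
$$G_{n,k,t}=\max_{1\le w\le t-k}\varphi_{n,t-k,w}(U_{n,t-w,t}).$$

Taking $\varphi_{n,d,w}=-\infty$ for $w<d$ gives the monotone rules that scan a common change-point. These include $T_1,\dots,T_4$, $T_{\max}$, $T_{\rm TV}$ and the parallel procedure in [22], their window limited versions, and Chan's rule [1]. Taking $\varphi$ and $B$ independent of $d$ gives Mei's rule, and any other time-invariant monotone combination of local CUSUM or one-sided GLR statistics.

**Theorem 2.** *For each $0<\varepsilon<1/2$ there is $c_\varepsilon>0$ with the following property. For all $1\le s\le N$, $m\ge1$ and $\gamma\ge256$, every max-type rule with $\mathbb E^\infty T\ge\gamma$ satisfies*
$$\underline R(T)\ge c_\varepsilon\min\{s,\ \sqrt{NL}\,D^{1-\varepsilon}\}-1.$$

For $s=N\ge LD^2$ and $D\to\infty$, every such rule thus exceeds the minimax risk by a factor of order at least $D^{1/2-\varepsilon}$.

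The proof uses two known facts.

**(a)** (Karlin and Rinott [11].) A normal density whose precision matrix has nonpositive off-diagonal entries is log-supermodular. Products and marginals of log-supermodular functions are log-supermodular. Hence so is the corresponding distribution function.

**(b)** (The Gaussian Brascamp–Lieb inequality; see Chen, Dafnis and Paouris [3, Theorem 1].) Let $P_j$ be orthogonal projections with $\sum_jP_j\le C\,\mathrm{Id}$. If $z$ is standard normal and the event $A_j$ depends only on $P_jz$, then $\mathbb P(\bigcap_jA_j)\le\prod_j\mathbb P(A_j)^{1/C}$.

*Proof of Theorem 2.* Let $\ell=\lfloor e^{D/10}\rfloor$ and
$$p=\min\{s/(2N),\ cD^{1-\varepsilon}\sqrt{L/N}\},$$
with $c$ small. Let each sensor be affected independently with probability $p$. An affected sensor draws $a\in\{1,\dots,\ell\}$ with probability proportional to $1/a$, and has $\kappa_n=\ell-a$ and $\mu_n=a^{-1/2}$. Denote the resulting law by $\mathbb P_\Pi$. At any time $t\le\ell$, such a sensor has $\mathbb EU_{n,w}\le\rho(a,w)$.

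Fix $0\le k<t\le\ell$ and one sensor. Put $d=t-k$ and $U=(U_{n,w})_{w\le d}$. For $\tau\in(-\infty,\infty]^d$ let
$$H=H(\tau)=-\log\mathbb P^\infty\{U\le\tau\}.$$
We first show that
$$\mathbb P_\Pi\{U\le\tau\}\ge\exp(-H-\zeta H^{1-\varepsilon}),\qquad \zeta=CpD^{\varepsilon-1}.\tag{5.1}$$

Divide the windows into the blocks $2^j\le w<2^{j+1}$. There are at most $2D$ of them. Define $H_j$ in the same way as $H$, using only the constraints in block $j$. Index the observations backward from $t$, and let $e_j$ be the unit vector proportional to the indicator of $\{1,\dots,2^j\}$.

Block $j$ depends only on the component along $e_j$ and on the coordinates with indices in $(2^j,2^{j+1})$. The Gram matrix $(2^{-|i-j|/2})$ of the $e_j$ has norm less than 6. So (b) gives
$$\sum_jH_j\le7H.\tag{5.2}$$

Let $\psi=-\log\Phi$ and write $H_j=\psi(z_j)$. For $0\le y\le1$, translation by $\sqrt2ye_j$ raises every $U_{n,w}$ in block $j$ by at least $y$. By the Neyman–Pearson lemma, lowering all thresholds in that block by $y$ therefore increases $H_j$ by at most
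$$\psi(z_j-\sqrt2y)-\psi(z_j)\le\sqrt2\,y\,|\psi'(z_j-\sqrt2)|\le CyH_j^{1-\varepsilon}.\tag{5.3}$$
The last inequality follows from the normal tail estimates as $z_j\to\pm\infty$. If $H_j=0$, the increase is zero.

The vector $U$ is a Gaussian Markov chain with positive correlations, so $H$ is submodular by (a). Consequently, lowering the thresholds in block $j$ increases $H$ by no more than it increases $H_j$, whatever the other thresholds are.

Let $y_j$ be the maximum of $\rho(a,w)$ over block $j$ if the sensor is affected, and zero otherwise. Lowering the blocks one at a time and applying Jensen's inequality gives
$$\mathbb P_\Pi\{U\le\tau\}\ge\exp\Big(-H-C\sum_j(\mathbb Ey_j)H_j^{1-\varepsilon}\Big).$$
We have $y_j\le\sqrt2\rho(a,2^j)$, $\sum_{a\ge1}\rho(a,w)/a\le4$ and $\sum_{a\le\ell}1/a\ge D/10$. Thus $\mathbb Ey_j\le60p/D$. Hölder's inequality and (5.2) now give (5.1).

Up to a null set, each event $\{G_{n,k,t}\le g\}$ is empty or of the form $\{U\le\tau\}$. Let $F_n$ be the null distribution function of $G_{n,k,t}$. By (5.1), under $\mathbb P_\Pi$ this statistic is stochastically no larger than $F_n^{-1}(X_n)$, where $X_n$ has the distribution function $\Psi$ on $(0,1)$ given by
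$$\Psi(e^{-h})=\exp(-h-\zeta h^{1-\varepsilon}).$$
A uniform $X_n$ gives the null law. Differentiation shows that $|\Psi'(e^{-h})-1|\le\zeta(h^{-\varepsilon}+h^{1-\varepsilon})$. Since $\varepsilon<1/2$, it follows that $\int_0^1(\Psi')^2\le1+C\zeta^2$. Choose $c$ so small that $(1+C\zeta^2)^N\le\gamma^{1/4}$.

Disjoint intervals of length $d$ give independent chances to stop. The ARL constraint therefore implies $\mathbb P^\infty\{(G_{n,k,t})_n\in B_d\}\le d/\gamma$. Since $B_d$ is increasing and the sensors are independent, stochastic domination and the Cauchy–Schwarz inequality give
$$\mathbb P_\Pi\{(G_{n,k,t})_n\in B_d\}\le(\ell\gamma^{-3/4})^{1/2}.$$
Summing over $k<t\le\ell$ and using $\ell\le\gamma^{1/10}$, we get $\mathbb P_\Pi\{T\le\ell\}\le\gamma^{-1/8}\le1/2$.

By Chebyshev's inequality, the number of affected sensors lies in $[Np/2,s]$ with probability at least $1-4/(Np)$. On that event the change is admissible and $I(\ell)\ge Np/4$. Hence $\underline R(T)\ge Np/8-1$. $\square$

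The exponent of $D$ in Theorem 2 cannot be raised above one. The following result shows this, and its case $m=0$ gives the benchmark for simultaneous changes.

**Theorem 3.** *There are absolute constants $C$ and $\gamma_0$ such that, for all $\gamma\ge\gamma_0$, $1\le s\le N$ and $m\ge0$, some max-type rule satisfies $\mathbb E^\infty T\ge\gamma$ and*
$$\overline R(T)\le C(1+D)(\sqrt{NL}+L).$$

*Proof.* Use (3.2) with $\varepsilon=1/10$. Let test $d$ reject if, for some $w\in\mathcal W$ with $w\le d$,
$$\sum_n(U_{n,w}^+)^2>\big(\sqrt{N/2}+2\sqrt L\big)^2.$$
This is a version of the rule $T_2(1)$ of [22], and it is max-type. The acceptance region is convex, and Gaussian concentration bounds the size by $|\mathcal W|\gamma^{-2}$.

Under a $d$-pattern of information $v$, some $w\in\mathcal W_d$ has
$$S:=\sum_n(\mathbb EU_{n,w})^2\ge2e^{-\varepsilon}v/J.$$
The statistic for that window has mean at least $(N+S)/2$. By the Gaussian Poincaré inequality, its variance is at most $4(N+S)$. Choose $v=8e^\varepsilon J(\sqrt{NL}+L)$. Then the mean exceeds the threshold by at least $S/4$, so the acceptance probability is $O(1/L)$. Lemma 4.4 completes the proof. $\square$

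## 6. Discussion

For $s=N\ge LD^2$ and $D\to\infty$, the results can be summarized as follows.

| Changes | Rules | Best worst-case risk |
|---|---|---|
| Simultaneous | All | $O(\sqrt{NL})$ |
| Lags up to $m$ | All | $(c_0+o(1))\sqrt{NL}\,D^{1/2}$ |
| Lags up to $m$ | Max-type | $\sqrt{NL}\,D^{1+o(1)}$ |

Unknown lags thus carry an unavoidable cost of order at least $\sqrt D$. Both standard orders of summation and maximization pay nearly that factor a second time. The statistic (3.3) avoids the second payment by averaging within each sensor, in the spirit of Shiryaev [20]. The prior used in the lower bound is still sparse when $N\gg LD$. As $\varepsilon\to0$ it affects about $0.30\sqrt{NLD}$ sensors, each contributing $x_0/2\approx1.25$ units of information.

The results concern positive shifts in independent normal streams. The constant in Theorem 1 requires $m\to\infty$, and the optimal rules use the bounds $s$ and $m$. We have not studied their finite-sample performance. Since $D$ grows slowly, numerical work would be needed to learn how long the lags must be before averaging is preferable in practice.
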